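# Sharp Asymptotics for False Rejections of the Dip Test at Smooth Densities, and a Resolution Limit for SCAMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering algorithm SCAMP accepts a set of rows as a candidate cluster only if every column passes the dip test at a fixed level. Its authors show that $\sqrt n$ times the $N$-dip tends to zero in probability at regular $N$-modal densities. We determine how far this statement can be strengthened.

For smooth densities with nondegenerate turning points and a mild steepness condition, the probability of exceeding a fixed critical value is asymptotic to a sum of terms $C_*\Lambda e^{-\Lambda}$, one for each turning point. Here $\Lambda$ is an explicit multiple of $n^{1/6}$ and $C_*=3\pi(1+\sqrt3)/(8\sqrt5)$. At every continuous null distribution the probability is at least $\exp(-O(n^{1/4}))$, and the exponent $1/4$ is attained.

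Suppose a data matrix has $p$ independent noise columns drawn from such a smooth unimodal density, and $\log n=p^{o(1)}$. Then with high probability every candidate cluster has at least $(1-o(1))(\log p/\gamma)^6$ rows, however it is searched for. The constant $\gamma$ is explicit and sharp.

## 1 Introduction

This paper computes how often the dip test rejects a smooth unimodal density, and uses the answer to find a limit on the clusters that SCAMP [Greene, Finak and Gottardo (2018)] can detect. We first describe the problem and its relation to earlier work.

SCAMP models the rows of a data matrix as a mixture whose components have unimodal marginals. Its search phase splits the matrix recursively until it reaches sets of the following kind, and its selection phase chooses among them.

**Definition 1.** An **$\alpha$-$m$-cluster** is a set of at least $m$ rows on which the dip test of Hartigan and Hartigan (1985), calibrated at the uniform distribution, gives a p-value above $\alpha$ in every column.

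The default level is $\alpha=0.25$, with no correction for the number of columns. If the test had true level $\alpha$, a few dozen independent columns would disqualify any given set of rows. The definition is usable because the test is conservative at peaked densities. For such densities, Hartigan and Hartigan (1985, Theorem 5) proved that $\sqrt n$ times the dip tends to zero in probability. Greene et al. (2018, Theorem 2) extended this to their $N$-dip, and closed by asking when the search and selection phases are consistent. With many columns, the answer depends on how fast the rejection probability tends to zero.

The closest earlier result is that of Cheng and Hall (1998). They showed that at a quadratic mode the dip, equivalently the excess mass statistic of Müller and Sawitzki (1991), has a limit law on the scale $n^{-3/5}$. The limit is a functional of Brownian motion with cubic drift, and that process appears in our proof too. Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) treat the excess mass for several modes. A critical value of order $n^{-1/2}$ is $n^{1/10}$ times larger than this scale, so weak convergence gives no rate for the rejection probability.

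Chan and Hall (2010) and Wasserman, Azizyan and Singh (2014) screen many columns for multimodality. The latter control false rejections by lowering the level. To our knowledge, neither the asymptotic rejection probability at a fixed level nor the resulting limit on cluster size has been determined.

### 1.1 Outline of Paper

Section 2 states the results on the $N$-dip. Section 3 applies them to $\alpha$-$m$-clusters, and Section 4 gives examples. All proofs are in the appendix.

The proofs use three established methods. The taut string [Hartigan and Hartigan (1985); Davies and Kovac (2004)] locates a spurious mode. The coupling of Komlós, Major and Tusnády (1975) makes the problem Gaussian. The double sum method [Pickands (1969); Piterbarg (1996)] evaluates the Gaussian probability. We need it for two simultaneous constraints, a setting studied in general by Dębicki, Hashorva and Wang (2020), and we carry out the argument directly.

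### 1.2 Summary of Contributions

- **An asymptotic formula.** Theorem 1 gives the rejection probability of the $N$-dip up to a factor $1+o(1)$, at regular densities with $N$ modes and smooth quadratic turning points.
- **A universal lower bound.** Theorem 2 shows that at no continuous null distribution does this probability decay faster than $\exp(-O(n^{1/4}))$.
- **A resolution limit.** Theorem 3 gives a sharp lower bound on the size of an $\alpha$-$m$-cluster in the presence of independent noise columns. It holds for all sets of rows at once, so no improvement to the search or selection phase avoids it.

## 2 Rare Dips

We begin informally. Near a quadratic mode, a distribution function (df) differs from a line by about $h^3$ on a window of width $h$. A dip of size $\delta$ requires the empirical df to rise, fall and rise again by $2\delta$ relative to some line. A fluctuation that does this on the window has log-probability of order $-n(\delta+h^3)^2/h$. The best width is $h\asymp\delta^{1/3}$, and $\delta\asymp n^{-1/2}$ then gives $-n^{1/6}$.

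We now fix notation. Write $\|\cdot\|$ for the supremum norm and $F_n$ for the empirical df of $n$ independent draws from $F$. For an interval $J=(a,b]$, put $G(J)=G(b)-G(a)$, and call $G(J)/|J|$ the slope of $G$ on $J$.

**Definition 2 ($N$-dip; Greene et al.).** A df $G$ belongs to $\mathcal U_N$ if there are points
$$-\infty=c_0<m_1\le c_1\le\dots\le m_N<c_N=\infty$$
such that $G$ is convex on each $[c_{j-1},m_j]$ and concave on each $[m_j,c_j]$. The $N$-dip is $D_N(F)=\inf_{G\in\mathcal U_N}\|F-G\|$. The ordinary dip is $D_1$.

**Definition 3 (Regularity).** Let $k\ge2$ be real. A df $F$ is **$k$-regular with $N$ modes** if it has a density $f$ with the following properties.

1. $f$ is positive and continuous on an open interval, and zero elsewhere.
2. Turning points $z_1<\dots<z_{2N-1}$ cut this interval into $2N$ open pieces. On each piece $f$ is $C^1$, and $f'$ is alternately positive and negative, starting with positive.
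3. On these pieces, $|f'(x)|/f(x)^2\ge c\min\{1,\min_j|x-z_j|\}^{k-2}$ for some $c>0$.

We call $F$ **smoothly regular** if it is $3$-regular and $f$ is $C^3$ near each turning point. In that case $f''(z_j)\neq0$.

Away from the turning points, condition 3 is weaker than the lower bound on $|f'|/f$ used by Greene et al., since $f$ is bounded. It allows polynomial tails.

**Definition 4 (Zigzag height).** Let $x=(x_0<x_1<x_2<x_3)$ have consecutive gaps $a,w,b$. For a function $Y$, put
$$
T_1=Y(x_1)-\frac{wY(x_0)+aY(x_2)}{a+w},\qquad
T_2=\frac{bY(x_1)+wY(x_3)}{w+b}-Y(x_2),
$$
and $Z_x(Y)=\min\{T_1,T_2\}$. Let $\mathcal X_K$ be the set of $x\in[-K,K]^4$ with all gaps at least $1/K$.

Adding an affine function to $Y$ does not change $Z_x(Y)$. The height is positive exactly when the slope of $Y$ on the middle interval is below both outer slopes. The first lemma limits such alternations.

**Lemma 1.** *If $G\in\mathcal U_N$, there are no disjoint intervals $J_1<\dots<J_{2N+1}$ on which the slopes of $G$ satisfy $s_1>s_2<s_3>\dots<s_{2N+1}$.*

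The next lemma reduces a large $N$-dip to one zigzag near one turning point.

**Lemma 2.** *Let $F$ be $k$-regular with $N$ modes. Fix $A>0$, and put $h=\delta^{1/k}$ and $\tau=Ah^{2k-1}$. Let $H$ be a continuous df with finitely many linear pieces, increasing strictly from $0$ to $1$ on a compact interval. Suppose that*
$$
|H(J)-F(J)|\le\sqrt{\tau F(J)}+\tau\quad\text{for every interval }J.\tag{1}
$$
*The following hold for all sufficiently small $\delta>0$, uniformly in $H$.*

*(a) If $A$ is below a constant depending on $F$, then $D_N(H)\le\delta$.*

*(b) Let $k=3$ and let $F$ be smoothly regular. There is $K=K(F,A)$ such that $D_N(H)>\delta$ implies $Z_x((-1)^{j+1}H)\ge2\delta$ for some $j$ and some $x\in z_j+h\mathcal X_K$.*

*(c) Fix any $K$. If $Z_x((-1)^{j+1}H)>2\delta$ for some $j$ and some $x\in z_j+h\mathcal X_K$, then $D_N(H)\ge\delta$.*

The third lemma solves the Gaussian version of the problem. Define
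$$
I_*=\frac{54}{25}\Big(\frac53\Big)^{1/3},\qquad C_*=\frac{3\pi(1+\sqrt3)}{8\sqrt5}.
$$

**Lemma 3.** *Let $W$ be a two-sided Brownian motion and fix $K\ge2$. Let $\varepsilon\to0$, with $\beta=O(1)$ and $\rho=1+o(\varepsilon^2)$ deterministic. Put $\Lambda=I_*/\varepsilon^2$. Then*
$$
\mathbb P\Big(\max_{x\in\mathcal X_K}Z_x\big(s\mapsto-\tfrac13s^3+\beta\varepsilon^2s^4+\varepsilon W(s)\big)\ge\rho\Big)\sim C_*\Lambda e^{-\Lambda}.
$$

Together these lemmas give the main result.

**Theorem 1.** *Let $F$ be smoothly regular with $N\ge1$ modes, and put*
$$
\Lambda_j=\frac32\Big(\frac{12t}{5}\Big)^{5/3}\,\frac{|f''(z_j)|^{1/3}}{f(z_j)}\;n^{1/6}.
$$
*As $n\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$,*
$$
\mathbb P\big(\sqrt n\,D_N(F_n)>t\big)\sim C_*\sum_{j=1}^{2N-1}\Lambda_je^{-\Lambda_j}.
$$

Modes and antimodes enter the formula in the same way. The third derivative of $f$ perturbs the problem at an order that could change the prefactor, but its effect cancels because the most likely zigzag is symmetric.

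The second theorem describes what other shapes of density can achieve.

**Theorem 2.** *Fix $N\ge1$ and $t>0$, and write $P_n=\mathbb P(\sqrt n\,D_N(F_n)>t)$. The following hold for large $n$, with positive constants depending on $F$, $N$ and $t$.*

*(a) If $F$ is $k$-regular with $N$ modes, then $P_n\le\exp(-cn^{1/(2k)})$.*

*(b) If $F(x)=F(z)+\lambda(x-z)+O(|x-z|^k)$ near some point $z$, with $\lambda>0$ and $k\ge2$, then $P_n\ge\exp(-Cn^{1/(2k)})$.*

*(c) For every continuous $F\in\mathcal U_N$, we have $P_n\ge\exp(-Cn^{1/4})$. For the Laplace distribution, $P_n\le\exp(-cn^{1/4})$.*

## 3 Candidate Clusters in Many Dimensions

Consider a matrix with $n$ rows that contains $p$ **noise columns**, whose $np$ entries are independent draws from $F$. Its other columns are arbitrary. They may, for example, separate the components of a mixture perfectly.

Fix $\alpha\in(0,1)$ and $m$. We assume that the test has positive size under the uniform distribution at each sample size $s\ge m$. Otherwise every set of $s$ rows would pass in the noise columns almost surely.

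Let $t_s$ be the critical value of $\sqrt s\,D_1$ at sample size $s$. Under the uniform distribution, $\sqrt s\,D_1$ converges in law to the dip of a Brownian bridge [Hartigan and Hartigan (1985), Theorem 3]. This limit is almost surely positive. Its support is an interval, because it is a continuous functional of a process whose law has connected support. Hence $t_s$ converges to some $t_\alpha\in(0,\infty)$.

For a smoothly regular $F$ with a single mode $z$, define
$$
\gamma=\frac32\Big(\frac{12t_\alpha}{5}\Big)^{5/3}\frac{|f''(z)|^{1/3}}{f(z)},\qquad s_*=\Big(\frac{\log p}{\gamma}\Big)^6.
$$
Call a set of rows *preselected* if it is chosen independently of the noise columns.

**Theorem 3.** *In this setting let $p\to\infty$ with $\log n=p^{o(1)}$, and fix $\eta\in(0,1)$. In (a)–(c), let $F$ be smoothly regular with one mode.*

*(a) With probability tending to one, no $\alpha$-$m$-cluster has at most $(1-\eta)s_*$ rows.*

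*(b) With probability tending to one, a preselected set of at least $(1+\eta)s_*$ rows passes the test in every noise column.*

*(c) Let a preselected set have $s\to\infty$ rows, and let $\Lambda$ be the quantity of Theorem 1 with $(n,t)=(s,t_s)$. If $pC_*\Lambda e^{-\Lambda}\to\lambda\in(0,\infty)$, the number of noise columns that reject on this set converges in law to Poisson$(\lambda)$.*

*(d) For any continuous unimodal $F$, statement (a) holds with $c(\log p)^4$ in place of $(1-\eta)s_*$. For Laplace noise, statement (b) holds with $C(\log p)^4$ in place of $(1+\eta)s_*$.*

Thus the effective minimum cluster size grows with the number of noise columns, whatever fixed value of $m$ is chosen. A mixture component with fewer than $(1-\eta)s_*$ observations cannot be a candidate cluster, and neither can any part of it, however well it is separated. This is a necessary condition for the consistency that Greene et al. ask about.

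When all columns are noise, the same constant marks both the failure of the correct answer and the disappearance of every other answer.

**Corollary.** *Let the matrix consist of $p$ noise columns from a smoothly regular unimodal $F$, and suppose $n^{-1/6}\log p\to\gamma'$. With probability tending to one:*

- *if $\gamma'<\gamma$, the whole matrix is an $\alpha$-$m$-cluster, so the search stops at the root with the one correct cluster;*
- *if $\gamma'>\gamma$, no set of rows is an $\alpha$-$m$-cluster.*

## 4 Examples

### 4.1 Normal and Cauchy Noise

The ratio $|f''(z)|^{1/3}/f(z)$ does not depend on location or scale. For a normal density it equals $(2\pi)^{1/3}$, so
$$
\mathbb P(\sqrt n\,D_1(F_n)>t)\sim C_*\Lambda e^{-\Lambda},\qquad C_*\approx1.439,\quad\Lambda\approx11.91\,t^{5/3}n^{1/6}.
$$
The standard Cauchy density has $|f'|/f^2=2\pi|x|$, so it is smoothly regular too. Its ratio is $(2\pi^2)^{1/3}$. The limit $s_*$ for Cauchy noise is therefore $\pi^{-2}$ times the limit for normal noise.

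### 4.2 Sharp and Flat Modes

For $k\ge2$, the density proportional to $\exp(-|x|^{k-1})$ satisfies Theorem 2(a) and (b) with $N=1$. Its rejection probability is $\exp(-\Theta(n^{1/(2k)}))$. Every exponent in $(0,1/4]$ therefore occurs, and by Theorem 2(c) no larger one occurs at a continuous null distribution.

## 5 Concluding Discussion

We have sharpened $\sqrt n\,D_N(F_n)\to0$ to an asymptotic formula at smoothly regular densities, and derived a sharp limit on the size of candidate clusters. The limit comes from holding $\alpha$ fixed. For unimodal $F$ we have $D_1(F_s)\le\|F_s-F\|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the growing critical value $t=\sqrt{\log p}$ lets a preselected set of any size pass in all noise columns with probability $1-O(1/p)$.

The results have the following limitations.

- Since $\Lambda$ grows slowly, Theorem 1 should not be assumed numerically accurate at moderate $n$.
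- We treat the $N$-dip itself, and not the data-splitting estimate of it that SCAMP uses in small samples. Definition 1 involves only $D_1$.
- Section 3 omits SCAMP's preliminary jitter and its final merging of clusters by label. Its lower bounds use independence of the noise columns.

## A Appendix

Positive constants $c,C$ may change from line to line. Inequalities between vectors are coordinatewise, and $|\cdot|$ is the maximum norm. We use three published facts.

**(F1)** [Komlós, Major and Tusnády (1975)] The sample can be coupled with a Brownian bridge $B$ so that, for all $y>0$,
$$\mathbb P\big(\|n(F_n-F)-\sqrt n\,B\circ F\|>C\log n+y\big)\le Ce^{-cy}.$$

**(F2)** [Pickands (1969); Piterbarg (1996)] As $T\to\infty$, $\ \mathbb E\exp\max_{0\le s\le T}(\sqrt2\,W(s)-s)\sim T$.

**(F3)** [Cover and Thomas (2006), Theorem 11.1.4, with relative entropy bounded by $\chi^2$] A multinomial vector with $n$ trials and $M$ cell probabilities $p_i>0$ takes any admissible value $(n_i)$ with probability at least
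$$(n+1)^{-M}\exp\Big(-\sum_i\frac{(n_i-np_i)^2}{np_i}\Big).$$

Let $H_n$ be the df that equals $(i-1)/(n-1)$ at the $i$th order statistic and is linear in between. Then $\|H_n-F_n\|\le1/n$, so their $N$-dips differ by at most $1/n$. Apply Bernstein's inequality to the intervals whose endpoints are $i/n$-quantiles of $F$, and bracket every other interval by two of these. For $\tau\ge C/n$, this gives
$$
\mathbb P\big(\text{(1) fails for }H_n\big)\le Cn^2e^{-cn\tau}.\tag{2}
$$

### A.1 Proofs

**Proof of Lemma 1**

Let $g\in[0,\infty]$ be the left derivative of $G$, and suppose such intervals exist. For even $i$ there is $y_i\in J_i$ with $g(y_i)\le s_i$, because $\int_{J_i}g\le G(J_i)$. For odd $i$ there is $y_i\in J_i$ with $g(y_i)\ge s_i$. Indeed, either $J_i$ contains an atom, where $g=\infty$, or $G$ is absolutely continuous on $J_i$.

On each of the $N$ intervals $(c_{j-1},c_j]$, the function $g$ is nondecreasing and then nonincreasing. Since $g(y_{2i})$ is smaller than both $g(y_{2i-1})$ and $g(y_{2i+1})$, the points $y_{2i-1}$ and $y_{2i+1}$ lie in different such intervals. So $y_1,y_3,\dots,y_{2N+1}$ occupy $N+1$ of them, a contradiction. ∎

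**Proof of Lemma 2**

Put $u_j=F(z_j)$, with $z_0=-\infty$ and $z_{2N}=\infty$. Then $F$ is convex on $[z_j,z_{j+1}]$ for even $j$ and concave for odd $j$. Write
$$e(\mu)=\sqrt{\tau\mu}+\tau=\delta\big(\sqrt{A\mu/h}+Ah^{k-1}\big).$$
For part (a) we take $A\le1$, so that the constants below do not depend on $A$.

**Step 1: curvature.** Let $J$ be a bounded interval with $F(J)=\mu$. Let $d$ be the distance from its image under $F$ to $\{u_1,\dots,u_{2N-1}\}$. We claim
$$
\inf_{l\text{ affine}}\ \sup_J|F-l|\ge c\mu^2(\mu+d)^{k-2}.\tag{3}
$$
Cut the image at the $u_j$ and take the middle third of the longest piece. It has length $\mu'\ge\mu/(6N)$ and distance at least $\max(\mu',d)$ from $u_1,\dots,u_{2N-1}$. On it, the derivative $f'/f^2$ of $\log f\circ F^{-1}$ has constant sign. Since $F$ is Lipschitz, its modulus is at least $\kappa=c\max(\mu',d)^{k-2}$.

The preimages of the two halves of this middle third therefore have lengths in ratio at least $e^{\kappa\mu'/2}$. At their common endpoint, $F$ differs from its chord by at least $(\mu'/2)\tanh(\kappa\mu'/4)$. The left side of (3) is at least half of this, which proves the claim.

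Call $J$ *flat* if $H$ is within $\delta$ of an affine function on $J$. The left side of (3) is then at most $\delta+e(\mu)$. Hence
$$
\mu\le Ch\quad\text{and}\quad\mu^2d^{k-2}\le Ch^k\qquad\text{for flat }J.\tag{4}
$$

**Step 2: the taut string.** On the support of $H$, consider piecewise linear functions $S$ with the same nodes as $H$, with $|S-H|\le\delta$, and with end values $\delta$ and $1-\delta$. Take the one minimizing $\int(S')^2$.

Call a node a convex or concave *knot* if the slope of $S$ strictly increases or decreases there. Varying one nodal value shows that $S=H+\delta$ at convex knots and $S=H-\delta$ at concave knots. On a maximal segment of least slope, $S$ therefore increases at least as much as $H$, unless the segment is the whole support. In either case the least slope is positive.

Extend $S$ with a still smaller positive slope until it reaches $0$ and $1$. We obtain a df with $\|S-H\|\le\delta$. The two former endpoints become a convex and a concave knot obeying the same contact rule.

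The knots inside the support of $S$ form $2M$ alternating runs for some $M$. Number them $0,\dots,2M-1$, so that the odd runs are concave. Then $S\in\mathcal U_M$. Suppose from now on that $D_N(H)>\delta$. Then $M\ge N+1$, so each of the runs $1,\dots,2N$ has a neighbor on both sides.

Let $y$ be a concave knot in one of these runs, and let $l$ extend a segment of $S$ adjacent to $y$. Between the nearest convex knots on the two sides of $y$, the string is concave, so $H\le l+\delta$ there. Equality holds at $y$, while $H\le l-\delta$ at those two convex knots. Take the points nearest to $y$ on either side at which $H=l-\delta$. They bound a flat interval $J_y$, and $H(y)$ lies $2\delta$ above the chord of $H$ over $J_y$. The same construction applies to convex knots, with signs reversed.

**Step 3: location of the knots.** Suppose $y$ is a concave knot as above, but $F$ is convex on $J_y$. Then $(H-F)(y)$ is at least $2\delta$ above the chord of $H-F$, so $2\delta\le e(F(J_y))$.

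For small $A$ this contradicts (4). In part (b) it gives $F(J_y)\ge ch$, and then (4) gives $d\le Ch$. If instead $F$ is not convex on $J_y$, then $J_y$ meets a concave piece of $F$. In all cases $F(y)\in[u_j-Ch,u_{j+1}+Ch]$ for some odd $j$. For convex knots the same holds with even $j$.

Choose a knot $y_i$ in run $i$ and a corresponding index $j(i)\in\{0,\dots,2N-1\}$, for $1\le i\le2N$. Since $j(i)\equiv i\pmod 2$, these indices cannot be increasing. Choose $i$ with $j(i+1)<j(i)=:j$. Then
$$u_j-Ch\le F(y_i)\le F(y_{i+1})\le u_j+Ch.$$

Let $x_1$ be the last knot of run $i$ and $x_2$ the first knot of run $i+1$. Apply Step 2 to both, with $l$ the line through the segment joining them. This gives a flat interval $[x_0,x_3]$ on which $(-1)^{j+1}(H-l)$ takes the values $-\delta,\delta,-\delta,\delta$ at $x_0,\dots,x_3$. So $T_1=T_2=2\delta$ for $(-1)^{j+1}H$. By (4) and $f(z_j)>0$, all four points lie within $Ch$ of $z_j$.

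**Step 4: conclusion.** Near $z_j$ the function $(-1)^{j+1}F$ is convex and then concave, so its zigzag heights are at most zero. Hence $2\delta\le e(Ch)$. This is impossible for small $A$, which proves (a).

In (b), $|f-f(z_j)|\le Ch^2$ on $[x_0,x_3]$. So on a subinterval $J$, the increment of $H(x)-f(z_j)x$ has modulus at most $C\delta(\sqrt{|J|/h}+h^2)$. It follows that
$$2\delta=T_1\le C\delta\big(\sqrt{\min(a,w)/h}+h^2\big),$$
and similarly for $T_2$. All gaps are therefore at least $ch$, which proves (b).

For (c), suppose $G\in\mathcal U_N$ and $\|G-H\|\le\delta$. Then $Z_x((-1)^{j+1}G)>0$. By (1), the slopes of $G$ on the three intervals of $x$ are $f(z_j)+o(1)$. For $i\ne j$, its slope on $(z_i,z_i+h]$ is $f(z_i)+o(1)$. The values $f(z_i)$ alternate strictly, so these $2N+1$ intervals contradict Lemma 1. ∎

**Proof of Lemma 3**

We first work with $Y=g+\varepsilon W$, where $g(s)=-s^3/3$, and restore $\beta$ and $\rho$ at the end. Put
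$$R_x(Y)=\Big(\frac{T_1-1}{aw},\frac{T_2-1}{wb}\Big),\qquad L=a+w+b,\qquad u=\frac{x_0+x_1+x_2}{3}.$$
With brackets denoting divided differences, $R_x(Y)=\varepsilon\xi(x)-r(x)$, where
$$
\xi(x)=\big(-W[x_0,x_1,x_2],\,W[x_1,x_2,x_3]\big),\qquad r(x)=\Big(\frac1{aw}-u,\ \frac1{wb}+u+\frac L3\Big).
$$
Write $\xi(x)=\sum_{i=0}^3v_i(x)W(x_i)$ with $v_i(x)\in\mathbb R^2$. Both coordinates of $(-1)^{i+1}v_i(x)$ are nonnegative. The covariance matrix $\Sigma(x)$ of $\xi(x)$ is nonsingular, with
$$
\Sigma_{11}=\frac1{aw(a+w)},\qquad\Sigma_{22}=\frac1{wb(w+b)},\qquad\Sigma_{12}=\frac1{w(a+w)(w+b)}.
$$

**Step 1: the most likely zigzag.** The variance of $\xi_1+\xi_2$ is
$$\sigma^2=\frac{(a+b)L}{awb(ab+wL)}.$$
Completing the square in $u$ gives
$$
I(x):=\tfrac12r^\top\Sigma^{-1}r=I_0(a,w,b)+\frac{\sigma^2}{2\det\Sigma}(u-u_0)^2,\qquad I_0=\frac{(r_1+r_2)^2}{2\sigma^2}.\tag{5}
$$
Here $u_0(a,w,b)$ is the value of $u$ at which the two coordinates of $\Sigma^{-1}r$ agree.

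Introduce the coordinates
$$q_1=\frac{awbL}{3(a+b)},\qquad q_2=\frac{wL}{ab},\qquad\chi=\tfrac12\log\frac ab.$$
They determine $(a,w,b)$, because $(ab)^{3/2}=6q_1\cosh\chi/q_2$. Substitution separates the variables:
$$
I_0=6^{-1/3}\cdot\frac{(1+q_1)^2}{q_1^{1/3}}\cdot\frac{1+q_2}{q_2^{2/3}}\cdot(\cosh\chi)^{2/3}.
$$
The unique minimum is at $q_1=1/5$, $q_2=2$, $\chi=0$. So $I$ has the unique minimizer $x^*=(-L/2,-w/2,w/2,L/2)$, where
$$
a=b=(3/5)^{1/3},\qquad w=(\sqrt3-1)a,\qquad L=(\sqrt3+1)a,\qquad I(x^*)=6a^5=I_*.
$$

At the minimum, the Hessian of $\log I_0$ in $(\log q_1,\log q_2,\chi)$ is $\operatorname{diag}(5/18,2/9,2/3)$. The Jacobian of these coordinates with respect to $(a,w,b)$ has modulus $3(1/w+1/L)/(2ab)=5\sqrt3/2$. Therefore
$$
\det\nabla^2I_0=I_*^3\cdot\frac{10}{243}\cdot\frac{75}{4}=\Big(\frac{18}5\Big)^2.\tag{6}
$$

At $x^*$, write $\Sigma^{-1}r=(\theta,\theta)$ and $v_i^+=(-1)^{i+1}v_i$. Let $\kappa_i$ be $\theta$ times the sum of the coordinates of $v_i^+$. Direct evaluation gives
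$$
\sigma=\frac{\sqrt5(1+\sqrt3)}3,\qquad\theta=3(\sqrt3-1)a^4,
$$
$$
\kappa_0=\kappa_3=(3-\sqrt3)a^2,\qquad\kappa_1=\kappa_2=(3+\sqrt3)a^2.\tag{7}
$$

**Step 2: two negligible events.** Fix $C_0$, and call $x\in\mathcal X_K$ *active* if both coordinates of $R_x(Y)$ are at least $-C_0\varepsilon^2$. Let $\mathcal N=\{x:|x-x^*|\le\varepsilon^{0.9}\}$. We show that each of the following events has probability $o(e^{-\Lambda})$:

1. some point outside $\mathcal N$ is active;
2. two points of $\mathcal N$ at distance at least $\varepsilon^{1.9}$ are active.

Outside an event of probability $\exp(-c\varepsilon^{-4})$, we have $|W|\le\varepsilon^{-2}$ on $[-K,K]$, and $W$ oscillates by at most $\varepsilon$ on subintervals of length $\varepsilon^6$. After increasing $C_0$, we may therefore restrict to a net of polynomial size in $1/\varepsilon$.

For the first event, put $\bar I(x)=\min\{\tfrac12y^\top\Sigma^{-1}y:y\ge r(x)\}$. By the Gaussian bound for a supporting half-plane, $x$ is active with probability at most $C\exp(-\bar I(x)/\varepsilon^2)$.

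The function $\bar I$ is continuous and at least $I_0$. Equality forces the minimizing $y$ to be $r$, and hence $u=u_0$. Near $x^*$ we have $\bar I=I$, since $\Sigma^{-1}r>0$ there. By (5), (6) and compactness, $\bar I(x)\ge I_*+c|x-x^*|^2$ on $\mathcal X_K$. Each net point outside $\mathcal N$ thus contributes at most $C\exp(-\Lambda-c\varepsilon^{-0.2})$.

For the second event, put $\zeta(x)=(\xi_1+\xi_2)/\sigma$, a standard normal variable. If $x$ is active, then $\varepsilon\zeta(x)\ge\sqrt{2I_*}-C\varepsilon^2$. Now $\zeta(x)$ is the Wiener integral of a step function whose levels are continuous in $x$ and whose jumps at the $x_i$ are bounded away from zero. For $x,x'\in\mathcal N$ it follows that
$$\mathbb E(\zeta(x)-\zeta(x'))^2\ge c|x-x'|,\qquad\operatorname{Var}(\zeta(x)+\zeta(x'))\le4-c|x-x'|.$$
Each separated pair thus contributes at most $C\exp(-\Lambda-c\varepsilon^{-0.1})$. Union bounds over the net finish this step.

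**Step 3: one block.** Fix $\nu\in\mathbb R^2$ and put $\ell=\varepsilon^{1.8}$. For $|x-x^*|\le2\varepsilon^{0.9}$, let $E_x$ be the event that $R_{x+s}(Y)\ge\varepsilon^2\nu$ for some $s\in[0,\ell]^4$. We claim that, uniformly in $x$,
$$
\mathbb P(E_x)\sim\frac{\varepsilon^2e^{-\theta(\nu_1+\nu_2)}}{2\pi\theta^2\sqrt{\det\Sigma(x^*)}}\;\prod_{i=0}^3\frac{\kappa_i^2\ell}{2\varepsilon^2}\;\cdot e^{-I(x)/\varepsilon^2}.\tag{8}
$$

Let $\Psi_xy=\mathbb E[W\mid\xi(x)=y]$. This path is piecewise linear, with slope $\sum_{i:x_i>s}v_i(x)^\top\Sigma^{-1}y$ at time $s$. Put $\phi_x=g+\Psi_xr(x)$.

Since $R_x(\phi_x)=0$, there is an affine $l_x$ for which $\phi_x-l_x$ takes the values $0,1,0,1$ at $x_0,\dots,x_3$. These four values give $T_1=T_2=1$ at any four points. Hence
$$
R_{x+s}(\phi_x)=\sum_iv_i(x+s)\big[(\phi_x-l_x)(x_i+s_i)-(\phi_x-l_x)(x_i)\big].
$$
At $x=x^*$, the five slopes of $\Psi_xr$ are $0,\kappa_0,\kappa_0-\kappa_1,\kappa_0,0$. The slope of $l_x$ is
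$$-\frac{w^2}{12}+\kappa_0-\kappa_1+\frac1w=\big(\tfrac12-\sqrt3\big)a^2.$$
By (7), the right derivative of $\phi_x-l_x$ at $x_i$ is then $(-1)^i\kappa_i/2$. Smooth dependence on $x$ gives
$$
R_{x+s}(\phi_x)=-\sum_iv_i^+\kappa_is_i/2+O(\varepsilon^{0.9}\ell).\tag{9}
$$

Now condition on $R_x(Y)=-\varepsilon^2y$. The density of $y$ is
$$
\frac{\varepsilon^2e^{-I(x)/\varepsilon^2}}{2\pi\sqrt{\det\Sigma}}\,\exp\Big(y^\top\Sigma^{-1}r-\frac{\varepsilon^2}2y^\top\Sigma^{-1}y\Big).\tag{10}
$$
Conditionally, $Y$ has the law of $\phi_x+\varepsilon W'-\Psi_x(\varepsilon\xi'(x)+\varepsilon^2y)$, where $(W',\xi')$ is an independent copy of $(W,\xi)$. The processes
$$W_i(s)=(-1)^{i+1}\big(W'(x_i+s)-W'(x_i)\big),\qquad0\le s\le\ell,$$
are independent Brownian motions. The variable
$$\Gamma=\sup_{[-K,K]}|W'|+\ell^{-1/2}\max_i\sup_{[0,\ell]}|W_i|$$
has sub-Gaussian tails, uniformly in $x$ and $\varepsilon$.

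The $v_i$ are Lipschitz in $x$, and the path $\Psi_xy$ has Lipschitz constant $O(|y|)$. With (9), this gives
$$
\varepsilon^{-2}R_{x+s}(Y)=-y+\varepsilon^{-2}\sum_iv_i^+\big(\varepsilon W_i(s_i)-\kappa_is_i/2\big)+O\big(\varepsilon^{0.7}(1+\Gamma+|y|)\big).
$$
Because $v_i^+\ge0$, the same $s$ maximizes both coordinates of the sum. So, up to the displayed error, $E_x$ is the event $y+\nu\le V$, where
$$
V=\varepsilon^{-2}\sum_iv_i^+\max_{0\le s\le\ell}\big(\varepsilon W_i(s)-\kappa_is/2\big),\qquad|V|\le C\varepsilon^{-0.1}\Gamma.
$$

Fix $W'$ and integrate the last factor of (10) over those $y$ for which $E_x$ occurs. Substitute $y=V-\nu+y'$. The region of integration lies between the two regions
$$y'_1,\,y'_2\le\pm C\varepsilon^{0.6}(1+\Gamma+|y'|).$$
Also $\Sigma^{-1}r=(\theta,\theta)+O(\varepsilon^{0.9})$. On the larger region, therefore, $y'^\top\Sigma^{-1}r\le C\varepsilon^{0.6}(1+\Gamma)-c|y'|$.

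If $\Gamma\le\varepsilon^{-0.2}$, then $|V|\le C\varepsilon^{-0.3}$ and both regions converge to the negative quadrant. By dominated convergence, the integral is then uniformly
$$(1+o(1))\,\theta^{-2}e^{\theta(V_1+V_2-\nu_1-\nu_2)}.$$
For arbitrary $\Gamma$, both the integral and $e^{\theta(V_1+V_2)}$ are at most $\exp(C\varepsilon^{-0.1}(1+\Gamma))$. This bound has expectation $o(1)$ on $\{\Gamma>\varepsilon^{-0.2}\}$. Finally, by (F2),
$$
\mathbb Ee^{\theta(V_1+V_2)}=\prod_i\mathbb E\exp\max_{s\le\ell}\Big(\frac{\kappa_i}\varepsilon W_i(s)-\frac{\kappa_i^2s}{2\varepsilon^2}\Big)\sim\prod_i\frac{\kappa_i^2\ell}{2\varepsilon^2},
$$
which tends to infinity. This proves (8).

**Step 4: summing the blocks.** Let $P(\nu)$ be the probability that $R_x(Y)\ge\varepsilon^2\nu$ for some $x\in\mathcal N$. For an upper bound, cover $\mathcal N$ by a grid of blocks of side $\ell$ and add (8). For a lower bound, use blocks inside $\mathcal N$ separated by gaps $\varepsilon^{1.9}=o(\ell)$, and apply Bonferroni's inequality. There are polynomially many pairs of blocks, so the bounds in Step 2 make their total contribution $o(e^{-\Lambda})$.

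Across a block, $I$ varies by $O(\varepsilon^{0.9}\ell)=o(\varepsilon^2)$. For both grids, Laplace's method with (5) and (6) gives
$$
\sum_x\ell^4e^{-I(x)/\varepsilon^2}\sim\int_{\mathcal N}e^{-I(x)/\varepsilon^2}dx\sim(2\pi\varepsilon^2)^2\,\frac{\sqrt{\det\Sigma(x^*)}}{(18/5)\,\sigma}\,e^{-\Lambda}.
$$
Here we used that $x\mapsto(u-u_0,a,w,b)$ has Jacobian of modulus one. Combining this with (7) and (8),
$$
e^{\theta(\nu_1+\nu_2)}P(\nu)\sim\frac{\pi}{8\varepsilon^2}\,\frac{(\kappa_0\kappa_1)^4}{(18/5)\,\theta^2\sigma}\,e^{-\Lambda}
=\frac{\pi}{8\varepsilon^2}\,6\sqrt5(1+\sqrt3)a^8e^{-\Lambda}=C_*\Lambda e^{-\Lambda}.
$$

It remains to restore $\beta$ and $\rho$. By passing to subsequences, assume that $\beta$ converges. The two changes move the thresholds for $R_x(Y)$ by $O(\varepsilon^2)$, so by Step 2 only $\mathcal N$ matters. On $\mathcal N$ the thresholds are $\varepsilon^2(\nu+o(1))$, where, with $Q(s)=s^4$,
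$$\nu=(\lim\beta)\,\big(Q[x_0^*,x_1^*,x_2^*],\,-Q[x_1^*,x_2^*,x_3^*]\big).$$
Since $Q$ is even and $x^*$ is symmetric, $\nu_1+\nu_2=0$. Monotonicity of $P(\nu)$ absorbs the $o(1)$ term. ∎

**Proof of Theorem 1**

It suffices to treat a sequence of values of $t$ converging in $(0,\infty)$. Put $\delta=t/\sqrt n$ and $h=\delta^{1/3}\asymp n^{-1/6}$. In (F1), write $B(u)=W_0(u)-uW_0(1)$ for a Brownian motion $W_0$.

Choose the constants large enough. By (2) and (F1), outside an event of probability $o(e^{-\max_j\Lambda_j})$, the df $H_n$ satisfies (1) with $\tau=Ah^5$, and
$$
\|H_n-F-n^{-1/2}B\circ F\|\le Ch^5,\qquad n^{-1/2}|W_0(1)|\le Ch^{5/2}.
$$
We work on this event. All error bounds below are deterministic and uniform for bounded $s$.

For each $j$ define
$$h_j=\Big(\frac{4\delta}{|f''(z_j)|}\Big)^{1/3},\qquad\varepsilon_j^2=\frac{f(z_j)h_j}{4t^2},\qquad\psi_j(s)=F^{-1}\big(F(z_j)+f(z_j)h_js\big).$$
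Then $\varepsilon_j^2\asymp h$ and $I_*/\varepsilon_j^2=\Lambda_j$. Also $\psi_j'(s)=h_j(1+O(h^2))$.

Put $\lambda_j=f(z_j)(1-n^{-1/2}W_0(1))$. Taylor's theorem gives
$$
\frac{(-1)^{j+1}}{2\delta}\Big[H_n(\psi_j(s))-H_n(z_j)-\lambda_j(\psi_j(s)-z_j)\Big]=Y_j(s)+o(h),\tag{11}
$$
where
$$Y_j(s)=-\tfrac13s^3+\beta_j\varepsilon_j^2s^4+\varepsilon_jW^{(j)}(s).$$
Here $\beta_j=O(1)$ is deterministic, and $W^{(j)}$ is the rescaled increment process of $(-1)^{j+1}W_0$ around $F(z_j)$. On bounded ranges of $s$, the $W^{(j)}$ are independent Brownian motions for large $n$.

By (1), the left side of (11) is $O(1)$. The map $\psi_j$ changes the weights in Definition 4 by $O(h^2)$. For any fixed $K$, uniformly in $x\in\mathcal X_K$, we therefore have
$$
Z_{\psi_j(x)}\big((-1)^{j+1}H_n\big)=2\delta\big(Z_x(Y_j)+o(\varepsilon_j^2)\big).
$$
Each of the sets $\psi_j(\mathcal X_K)$ and $z_j+h\mathcal X_K$ is contained in a set of the other form with a larger fixed $K$.

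Apply Lemma 2(b) with $\delta-1/n$ and Lemma 2(c) with $\delta+2/n$. Apart from the exceptional event, $\{D_N(F_n)>\delta\}$ then lies between two events of the form
$$
\bigcup_j\Big\{\max_{x\in\mathcal X_K}Z_x(Y_j)\ge1+o(\varepsilon_j^2)\Big\}.
$$
The events in each union are independent. By Lemma 3 their probabilities are $(1+o(1))C_*\Lambda_je^{-\Lambda_j}$, which tend to zero. So each union has probability asymptotic to the sum of these terms. ∎

**Proof of Theorem 2**

(a) Apply Lemma 2(a) to $H_n$ with $\delta=t/\sqrt n-1/n$. Here $n\tau\asymp n^{1/(2k)}$, so (2) gives the bound.

(b) Put $h=n^{-1/(2k)}$ and $\delta=th^k$. For $1\le i\le2N+1$, the interval $J_i=(z+(i-1)h,z+ih]$ has probability $\lambda h+O(h^k)$. Choose integers
$$n_i=n\big(\lambda h+3(-1)^{i+1}\delta\big)+O(1).$$
They differ from the expected counts by $O(\sqrt n)$. Apply (F3), with the rest of the line as one more cell. These counts occur with probability at least $\exp(-C/h)$.

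When they occur, any $G$ with $\|G-F_n\|\le5\delta/4$ has slopes on the $J_i$ that are alternately above and below $\lambda$. By Lemma 1, $G\notin\mathcal U_N$. Hence $D_N(F_n)>\delta$.

(c) A continuous $F\in\mathcal U_N$ has a piecewise monotone density. Monotone functions are differentiable almost everywhere, so this density is positive and differentiable at some point. Part (b) applies there with $k=2$. The Laplace distribution is $2$-regular with one mode, so its upper bound follows from (a) and $D_N\le D_1$. ∎

**Proof of Theorem 3 and the Corollary**

Let $\alpha_s$ be the probability that the test rejects a sample of size $s$ from $F$. The dip is invariant under increasing affine maps, and $F$ has a positive density on some interval. Positive size at the uniform distribution therefore gives $\alpha_s>0$ for every $s\ge m$.

For smoothly regular $F$, Theorem 1 gives $\alpha_s\sim C_*\Lambda e^{-\Lambda}$ with $(n,t)=(s,t_s)$. The convention at the critical value is immaterial, since changing $t_s$ by $1/s$ changes $\Lambda$ by $o(1)$. On a preselected set of $s$ rows, the number of rejecting noise columns is Binomial$(p,\alpha_s)$. This proves (c).

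We also have $\log\alpha_s=-(\gamma+o(1))s^{1/6}$. So there is $\eta'>0$ such that, for large $p$,
$$
\alpha_s\ge p^{-1+\eta'}\ \text{ for }m\le s\le(1-\eta)s_*,\qquad\alpha_s\le p^{-1-\eta'}\ \text{ for }s\ge(1+\eta)s_*.
$$
The second bound gives (b). By the first, the expected number of $\alpha$-$m$-clusters with at most $(1-\eta)s_*$ rows is at most
$$
\sum_{m\le s\le(1-\eta)s_*}n^s(1-\alpha_s)^p\le s_*\exp\big(s_*\log n-p^{\eta'}\big).
$$
This tends to zero because $s_*\log n=p^{o(1)}$, which proves (a). The same two arguments, with Theorem 2(c) in place of Theorem 1, prove (d).

For the Corollary, $\gamma'<\gamma$ implies $p\alpha_n\to0$. If $\gamma'>\gamma$, then $n\le(1-\eta)s_*$ eventually for some $\eta>0$, and (a) excludes every set of rows. ∎
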